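# On the Choice of the Borders in the Univariate Marginal Distribution Algorithm on OneMax

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Univariate Marginal Distribution Algorithm (UMDA) with $\lambda=(1+\Theta(1))\mu$ is analyzed on OneMax when its frequencies are confined to $[b,1-b]$ for a general margin $b$, instead of the customary $b=1/n$. For population sizes from polylogarithmic to almost linear, the widest margin that allows polynomial runtime is of order $\sqrt{\log n}/n$, not $(\log n)/n$. Between these two orders the runtime is $\exp((1+o(1))(nb/I)^2)$, where $I$ is the selection intensity.

Much wider margins are nevertheless useful. For every $\mu$ between $\ln^{20}n$ and $\sqrt n/\ln^3 n$, a margin $b=\Theta(\mu/(n\log n))$ makes the rounded frequency vector optimal after $\Theta(n\log n)$ evaluations. Without the rounding, or with the customary margin, $\Omega(n\mu^{1/4}/\log n)$ evaluations are needed. Finally, no margin yields runtime $o(n\log n)$ if $\mu\ge C\log n$.

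## 1 Introduction

Estimation-of-distribution algorithms (EDAs) optimize by sampling from a probabilistic model and fitting the model to the best samples. The UMDA keeps one probability, called a *frequency*, per bit. It samples $\lambda$ strings and sets each frequency to the proportion of ones among the best $\mu$ of them. Since the values $0$ and $1$ are absorbing, the frequencies are restricted to an interval $[b,1-b]$. Runtime analyses usually fix the *margin* $b$ at $1/n$; see the survey [7].

For this margin and $\lambda=(1+\Theta(1))\mu$, Witt [14] proved the bound $O(\mu n)$ on OneMax for $\mu\ge C\log n$, and $O(\mu\sqrt n)$ for $\mu\ge C\sqrt n\log n$. Dang, Lehre and Nguyen [4] obtained related bounds by a different method. Krejca and Witt [6] showed the lower bound $\Omega(\mu\sqrt n+n\log n)$, so two very different population sizes are both optimal.

The experiments in [14] indicate that the sizes in between are worse. For the compact GA with parameter $K=O(\sqrt n/\log^2n)$, Lengler, Sudholt and Witt [8] proved such an effect through the bound $\Omega(K^{1/3}n+n\log n)$.

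The bound $O(\mu n)$ depends on the borders twice. The lower border lets lost frequencies recover, and a substantial part of the proof in [14] shows that the upper border does little harm. In this paper, we ask how these two effects trade off when the margin is widened.

Write $c=nb$. If all frequencies are at the upper border, the optimum is sampled with probability about $e^{-c}$. This suggests that $c=O(\log n)$ is affordable, just as the (1+1) EA can afford mutation rates $O((\log n)/n)$ [13]. However, the frequencies do not stay at the border. Let $\phi$ be the expected number of zeros in a sample. Roughly speaking, the border adds $c$ to $\phi$ in every generation, while selection removes $I\sqrt\phi$. The two balance at $\phi=c^2/I^2$. We prove the following.

- **A threshold at $c=\Theta(\sqrt{\log n})$.** Beyond it the runtime is superpolynomial, and its exponent is the one just predicted (Theorems 1 and 3). For $\lambda=2\mu$ and $\sqrt{\log n}\ll c\le\ln n$, the runtime is $e^{(\pi/2+o(1))c^2}$.
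- **Fast learning far beyond the threshold.** The rounded model becomes optimal after $O(\lambda/b)$ evaluations, for margins up to order $\mu/(n\log n)$ (Theorem 2). Thus, up to polylogarithmic factors at the two ends, every population size between the two optima of [14] achieves $O(n\log n)$.
- **Limits for all margins.** No margin beats $n\log n$. For medium population sizes, neither widening nor rounding suffices alone (Theorem 4).

Section 2 introduces the setting and the tools. Sections 3 and 4 give the lower and upper bounds that locate the threshold. Section 5 contains the lower bounds for arbitrary margins.

**Related work.** The response $I\sigma$ to selection is classical and was applied to the UMDA by Mühlenbein [12]. Its balance with mutation is known in population genetics from calculations using infinite populations or normal approximations [3, 5, 9]. Mutation-like corrections of the UMDA were studied heuristically and experimentally in [2, 10]. We know of no runtime analysis that determines the dependence on the margin in the present setting. Bounding the sampling variance and the effect of selection alternately is an idea from [8], and we use it with different potential functions.

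## 2 Preliminaries

We maximize $\mathrm{OneMax}(x)=|x|=x_1+\dots+x_n$. The UMDA with margin $b\in[0,1/2]$ starts with $p_{0,i}=1/2$ for all $i$. Generation $t$ consists of three steps.

1. Sample $\lambda$ strings independently, setting each bit $i$ independently to $1$ with probability $p_{t,i}$.
2. Select the $\mu$ best strings, breaking ties uniformly. Let $X_i$ be their number of ones at position $i$.
3. Set $p_{t+1,i}=\max\{b,\min\{1-b,X_i/\mu\}\}$. We call this *capping*.

We let the algorithm run forever. The *optimization time* $T$ is the number of samples until $1^n$ is sampled. The *learning time* is
$$L=\lambda\cdot\min\{t: p_{t,i}>1/2\text{ for all }i\}.$$
Evaluating the rounded frequency vector once per generation finds the optimum within $O(L)$ evaluations.

Throughout, $\lambda=(1+\beta)\mu$ for a constant $\beta>0$, and $\mu\to\infty$. Put $\tau=\mu/\lambda$, $c=nb$ and $\ell=\ln n$. Let $z_\tau$ be the value that a standard normal variable exceeds with probability $\tau$. The *selection intensity* is
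$$I=\frac{e^{-z_\tau^2/2}}{\tau\sqrt{2\pi}}.$$
Implicit constants may depend on $\beta$ and on other quantities declared constant. We assume $n$ to be large, and "w.h.p." means with probability $1-o(1)$.

When discussing one generation, we omit $t$ and mark the next values by a prime. We write
$$y_i=1-p_i,\quad v_i=p_iy_i,\quad \phi=\sum_i y_i,\quad V=\sum_i v_i,\quad \sigma=\max\{1,\sqrt V\}.$$
Moreover, $\tilde y_i=1-X_i/\mu$ is the new value of $y_i$ before capping, and $k$ is the number of frequencies at the lower border.

### 2.1 Tools for the Binomial Distribution

The first lemma rests on the classical moment duality of the Wright–Fisher model (see [11]).

**Lemma 1.** *Let $p\in[0,1]$, $y=1-p$, $s\ge0$ and $q=p+spy\le1$. Let $X\sim\mathrm{Bin}(\mu,q)$ and $\tilde y=1-X/\mu$.*

*(a) If $a\in[2,2\mu]$ is real and $s\le a/(36\mu)$, then $\mathrm E\,\tilde y^a\ge y^{a(1-a/(36\mu))}\ge y^a$.*

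*(b) If $r\ge2$ is a constant integer, $1\le\alpha\le\mu$ and $\alpha/\mu\le s=O(1)$, then*
$$\mathrm E\,\tilde y^r\le y^r-\frac{\alpha}{2\mu}py^r+O\Bigl(\frac{py\,\alpha^{2-r}}{\mu}\Bigr).$$

*Proof.* Let $\bar y=1-q=y(1-sp)$. For an integer $j$, let $D_j$ be the number of distinct values among $j$ uniform draws from the $\mu$ trials. Since $\tilde y^j$ is the conditional probability that all draws hit failures, $\mathrm E\,\tilde y^j=\mathrm E\,\bar y^{D_j}$.

For (a), take $j=\lfloor a\rfloor$, so that $j-1\ge a/3$. Using $e^{-x}\le1-x/3$ on $[0,2]$,
$$\mathrm E D_j=\sum_{m<j}(1-1/\mu)^m\le j\Bigl(1-\frac{j-1}{6\mu}\Bigr)\le j\Bigl(1-\frac a{18\mu}\Bigr).$$
Two applications of Jensen's inequality give $\mathrm E\,\tilde y^a\ge(\mathrm E\,\tilde y^j)^{a/j}\ge\bar y^{a(1-a/(18\mu))}$. Bernoulli's inequality gives $\bar y\ge y^{1+s}$, and (a) follows.

For (b), we have $\Pr(D_r=r-j)=O(\mu^{-j})$ and $\bar y^{r-j}-\bar y^r=O(py^{r-j})$ for $1\le j<r$. Hence
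$$\mathrm E\,\tilde y^r\le y^r(1-sp)+O\bigl((py/\mu)(y+1/\mu)^{r-2}\bigr).$$
If $\alpha y$ exceeds a sufficiently large constant, the last term is at most $\alpha py^r/(2\mu)$. Otherwise it is $O(py\,\alpha^{2-r}/\mu)$. ∎

Capping only acts on frequencies that reach a border. The following slightly convex function lets the other frequencies contribute a comparable amount. Put $\kappa=1/(2\ln(1+\mu))$ and
$$g(p)=\int_0^p\Bigl(\frac12+\kappa\ln(1+\mu x)\Bigr)dx .$$
On $[0,1]$, the function $g$ is convex with slope in $[1/2,1]$.

**Lemma 2.** *If $X\sim\mathrm{Bin}(\mu,q)$ and $\mu q(1-q)\ge1/4$, then $\mathrm E\,g(X/\mu)\ge g(q)+\Omega((1-q)/(\mu\ln\mu))$.*

*Proof.* Let $Y=X-\mu q$ and $w=\mathrm EY^2\ge1/4$. Then $\mathrm EY^4\le w+3w^2\le7w^2$, so Hölder's inequality gives $\mathrm E|Y|\ge\sqrt{w/7}$. The negative part therefore satisfies $\mathrm EY_-^2\ge(\mathrm E|Y|/2)^2\ge w/28$.

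Since $g''$ is positive and decreasing,
$$g(X/\mu)\ge g(q)+g'(q)Y/\mu+g''(q)Y_-^2/(2\mu^2).$$
Take expectations and use $g''(q)=\kappa\mu/(1+\mu q)\ge\kappa/(5q)$. ∎

### 2.2 The Distribution of One Update

Give each sample the key $K=|x|+R$, where $R$ is independent and uniform on $[0,1)$. Selection takes the $\mu$ largest keys. Let $\theta$ be the $(\mu+1)$-st largest key, and let $\psi$ be the probability that a fresh key exceeds $\theta$.

We use two standard facts on order statistics. First, $\psi$ is distributed as the $(\mu+1)$-st smallest of $\lambda$ uniform variables. By Chernoff bounds, $\Pr(|\psi-\tau|>\varepsilon)=e^{-\Omega(\mu)}$ for constant $\varepsilon>0$. Second, given $\theta$, the selected strings are independent with law $Q=\Pr(\,\cdot\mid K>\theta)$. In particular, $X_i\sim\mathrm{Bin}(\mu,q_i)$ with $q_i=Q(x_i=1)$.

We write $\mathrm E_\theta$ for the expectation given $\theta$ and the past. A generation is *regular* if $\tau/2\le\psi\le(1+\tau)/2$. The lower bound in part (a) below is a conditional version of the drift estimate in [14], and its proof follows Lemma 2 there.

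**Lemma 3.** *We have $q_i=p_i+s_iv_i$ with numbers $s_i\ge0$, and the following hold.*

*(a) There are constants $\gamma>0$ and $\Gamma\ge1$ such that $\gamma/\sigma\le s_i\le\Gamma/\sigma$ in every regular generation.*

*(b) Under $Q$, distinct bits have covariance at most $0$.*

*(c) For every $\varepsilon>0$ there are $\varepsilon'>0$ and $V^*\ge 1$ such that $|\psi-\tau|\le\varepsilon'$ and $V\ge V^*$ imply $|\sum_is_iv_i-I\sqrt V|\le\varepsilon\sqrt V$.*

*Proof.* Let $Y=|x|-x_i$ and $G=\Pr(\theta-1<Y+R\le\theta)$. Then $\psi=\Pr(Y+R>\theta)+p_iG$ and $q_i=p_i(\psi+y_iG)/\psi$. So we may take $s_i=G/\psi$.

(a) The number $G$ is a convex combination of $\Pr(Y=j)$ for $j\in\{\lfloor\theta\rfloor-1,\lfloor\theta\rfloor\}$. Every point probability of a sum of independent Bernoulli variables with variance $w>0$ is at most $1/(2\sqrt w)$ [1]. As $\mathrm{Var}\,Y\ge V-1/4$, we get $G=O(1/\sigma)$.

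For the lower bound, let $\rho=\min\{\tau,1-\tau\}/4$ and assume $G<\rho$. By regularity, both values of $j$ satisfy $\Pr(Y\le j)\ge\rho$ and $\Pr(Y\ge j)\ge\rho$. The law of $Y$ is unimodal, so in one of these two tails no point is more likely than $j$. By Chebyshev's inequality, mass $\rho/2$ of that tail lies on $O(\sigma)$ points. Hence $\Pr(Y=j)=\Omega(1/\sigma)$.

(b) Fix two positions. Let $w(j)$ be the probability that the sum of the other bits plus $R+j$ exceeds $\theta$. This sequence is a convolution of log-concave sequences, so $w(0)w(2)\le w(1)^2$. Thus $Q(00)Q(11)\le Q(01)Q(10)$ for the two bits.

(c) Let $Z=(|x|-\mathrm E|x|)/\sqrt V$. Then $\sum_is_iv_i/\sqrt V=\mathrm E(Z\mathbf 1\{K>\theta\})/\psi$. Along any sequence with $V\to\infty$ and $\psi\to\tau$, the variable $Z$ tends in law to a standard normal, and $(\theta-\mathrm E|x|)/\sqrt V\to z_\tau$. Since $\mathrm EZ^2=1$ gives uniform integrability, the ratio tends to $I$. ∎

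Although the frequencies are dependent, sums over all positions are well concentrated.

**Lemma 4.** *Let $f:[0,1]\to\mathbb R$ and $D=\sum_i\bigl(f(X_i/\mu)-\mathrm E_\theta f(X_i/\mu)\bigr)$.*

*(a) There is a constant $B$ such that, if $f$ is 1-Lipschitz and the generation is regular, then $\mathrm E_\theta e^{zD}\le e^{Bz^2\sigma^2/\mu}$ for $|z|\le\mu/\sigma$. Consequently, $\Pr_\theta(|D|\ge u\sigma)\le2e^{-u^2\mu/(4B)}$ for $0<u\le1$.*

*(b) If $f$ is monotone, then $\mathrm E_\theta D^2\le\sum_i\mathrm{Var}_\theta f(X_i/\mu)$.*

*Proof.* Reveal the selected strings one at a time. Revealing a string $x$ changes the conditional expectation of $f(X_i/\mu)$ by $w_i(x_i-q_i)$, where $w_i$ depends only on the earlier strings. For monotone $f$, all $w_i$ have the same sign. So (b) follows from Lemma 3(b) and the orthogonality of martingale increments.

In (a) we have $|w_i|\le1/\mu$. Let $Y=(\mu/\sigma)\sum_iw_i(x_i-p_i)$. Under the unconditioned product law, $\mathrm Ee^{\pm Y}\le e^{V/\sigma^2}\le e$. Hence $\mathrm E_Qe^{|Y|}\le4e/\tau$, and $\bar Y=Y-\mathrm E_QY$ satisfies $\mathrm E_Qe^{|\bar Y|}\le B:=(4e/\tau)^2$.

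The exponential series now gives $\mathrm E_Qe^{a\bar Y}\le1+Ba^2$ for $|a|\le1$. Apply this with $a=z\sigma/\mu$ to each of the $\mu$ increments. The tail bound follows by taking $z=\pm u\mu/(2B\sigma)$. ∎

## 3 Above the Threshold

We first show that wide margins prevent the UMDA from sampling the optimum.

**Theorem 1.** *Let $d\to\infty$ satisfy $d\le nb$, $d=o(\mu)$ and $\mu d^2=o(n)$. Then for every constant $\varepsilon>0$, w.h.p.*
$$T\ge\exp\bigl((1-\varepsilon)d^2/I^2\bigr).$$
*In particular, if $\mu=\omega(\sqrt{\log n})$, $\mu=o(n/\log n)$ and $b=\omega(\sqrt{\log n}/n)$, then $T$ is superpolynomial w.h.p.*

The idea is that a selected population with few zeros has no zero at all at most positions. Each such position is capped, which raises $\phi$ by $b$.

*Proof.* Assume $\varepsilon<1$. Put $M=(1-\varepsilon)d^2/I^2$ and $\tilde\phi=\sum_i\tilde y_i$. A sample is optimal with probability $\prod_i(1-y_i)\le e^{-\phi}$, so we bound $\mathrm Ee^{-\phi_t}$.

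At most $\mu\tilde\phi$ positions have $\tilde y_i>0$, and at most $2\tilde\phi$ have $\tilde y_i>1-b$. Therefore $\phi'\ge\tilde\phi+b(n-(\mu+2)\tilde\phi)$. We also have $\phi'\ge\tilde\phi/2$. Using the first bound if $\tilde\phi\le4M$ and the second otherwise,
$$e^{-\phi'}\le e^{-(1-o(1))d}\,e^{-\tilde\phi}+e^{-2M}.\tag{1}$$

The number $Z$ of zeros in one sample satisfies $\mathrm Ee^{-Z/d}\le\exp(-\frac\phi d(1-\frac1{2d}))$. Summing over the at most $2^\lambda$ sets that could be selected gives
$$\mathrm Ee^{-\mu\tilde\phi/d}\le2^\lambda\exp\Bigl(-\frac{\mu\phi}d\Bigl(1-\frac1{2d}\Bigr)\Bigr).$$
Since $d=o(\mu)$, Jensen's inequality yields
$$\mathrm Ee^{-j\tilde\phi}\le\exp\Bigl(O(d)-j\phi\Bigl(1-\frac1{2d}\Bigr)\Bigr)\qquad(j=1,2).\tag{2}$$
If $\phi>M$, this shows $\mathrm Ee^{-\tilde\phi}\le e^{-M+O(d)}$.

Now let $\phi\le M$, so that $\sigma\le\sqrt M\le(1-\varepsilon/2)d/I$. Suppose $|\psi-\tau|\le\varepsilon'$ for a small constant $\varepsilon'$. Then Lemma 3 gives $\sum_is_iv_i\le(1-\varepsilon/3)d$. Lemma 4(a), with $\sigma^2/\mu=o(d)$, gives
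$$\mathrm E_\theta e^{-\tilde\phi}\le e^{-\phi+(1-\varepsilon/4)d}.$$
By the Cauchy–Schwarz inequality and (2), the event $|\psi-\tau|>\varepsilon'$ contributes at most $e^{-\phi+O(d)-\Omega(\mu)}\le e^{-\phi}$ to $\mathrm Ee^{-\tilde\phi}$.

Inserting both cases into (1), we obtain from every state
$$\mathrm Ee^{-\phi'}\le\tfrac12e^{-\phi}+e^{-M+O(d)}.$$
As $\phi_0=n/2\ge M$, every sample is optimal with probability at most $e^{-M+O(d)}$. A union bound proves the claim with $2\varepsilon$ in place of $\varepsilon$. For the last statement, let $d/\sqrt{\log n}$ grow sufficiently slowly. ∎

Some upper bound on $\mu$ is necessary. Let $\mu=n^4$ and $b\ge1/n$. Then w.h.p., for polynomially many generations, $|X_i/\mu-q_i|\le\ell/n^2$ while $s_iv_i=\Omega(n^{-3/2})$. All frequencies therefore rise to $1-b$ and stay there, and $T$ is polynomial w.h.p. up to $b=O((\log n)/n)$.

## 4 Learning the Optimum, and Below the Threshold

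In this section we assume
$$\mu\ge\ell^{20}\qquad\text{and}\qquad\frac1n\le b\le\frac1{\mu\ell^5}.\tag{A}$$
The exponents have not been optimized. Under (A), every frequency equals $b$ or $1-b$, or lies in $[1/\mu,1-1/\mu]$.

**Theorem 2.** *For every constant $\eta\in(0,1/2)$ there is a constant $\delta\in(0,1)$ with the following property. Assume (A) and $b\le\delta\mu/(n\ln n)$, and let $N=\lceil8/b\rceil$. Then, starting from any reachable state, w.h.p. all frequencies exceed $1-\eta$ at all times $t\in[5N,7N]$. In particular, $L=O(\lambda/b)$ both w.h.p. and in expectation.*

The difficulty is a circular dependence. Selection is effective only if $V$ is small, but frequencies that leave the lower border increase $V$. We first prove a weak bound on $V$, which suffices to remove most frequencies from the lower border. This allows a stronger bound on $V$, which removes the rest.

The first lemma turns a bound on $V$ into progress.

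**Lemma 5.** *Assume (A) and $1\le\alpha\le\ell^2$. Let $F(p)=e^{-\alpha g(p)}$ and $F^*=F(1-\eta/2)$. If $s_i\ge16\alpha/\mu$, then*
$$\mathrm E_\theta F(p_i')\le(1-\alpha b/4)F(p_i)+3\alpha bF^*.$$

*Proof.* We omit $i$. Since $F$ is decreasing, we may assume $s=16\alpha/\mu$.

If $p=b$, then $X\ge1$ with probability at least $(1-o(1))\mu b$. In that event, $F$ shrinks by at least the fraction $(1-o(1))\alpha/(2\mu)$. Otherwise it is unchanged. This proves the claim for $p=b$.

For other $p$, let $\Delta=g(X/\mu)-g(q)$. Then $\mathrm E_\theta\Delta\ge0$, $|\Delta|\le|X/\mu-q|$ and $q(1-q)\le2v$. Hence $\mathrm E_\theta\cosh(\alpha\Delta)\le e^{2\alpha^2v/\mu}\le1+4\alpha^2v/\mu$. From $e^{-x}\le2\cosh x-1-x$ we get
$$\mathrm E_\theta e^{-\alpha\Delta}\le\exp(-\alpha\mathrm E_\theta\Delta+8\alpha^2v/\mu).$$
Moreover, $g(q)-g(p)\ge sv/2=8\alpha v/\mu$, and capping multiplies $F$ by at most $e^{\alpha b}$. Altogether,
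$$\mathrm E_\theta F(p')\le F(p)\exp(\alpha b-\alpha\mathrm E_\theta\Delta).$$
If $1/\mu\le p\le1-\eta/2$, Lemma 2 gives $\mathrm E_\theta\Delta=\Omega(1/(\mu\ell))\ge2b$, which suffices. If $p>1-\eta/2$, use $e^{\alpha b}\le1+2\alpha b$ and $F(p)\le F^*$. ∎

We apply the lemma from some time $t_1$ on, and replace all values of $F$ by $0$ after the first generation in which its hypothesis fails for some $i$. Such a failure is determined by $\theta$ and the past. The modified values $\hat F_{t,i}$ therefore satisfy the inequality unconditionally. Since $F^*\ge e^{-\alpha}$,
$$\mathrm E\hat F_{t,i}\le e^{-2\alpha}+12F^*\le13F^*\qquad\text{for }t\ge t_1+N.\tag{3}$$

To bound $V$, we use the potentials
$$U^{r,A}=\sum_i(y_i^r-y_i^A)\qquad\text{for integers }1\le r<A.$$
From $py^r\le y^r-y^A\le Apy^r$ we obtain
$$V\le U^{1,A},\qquad U^{r,A}\le A\sum_ip_iy_i^r\le AV,\qquad U^{1,A}\le rV+U^{r,A}.\tag{4}$$

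Call a generation *smooth* if it is regular and, for all integers $1\le a\le\mu$, the sum $\sum_i\tilde y_i^a$ is within $a\sigma\ell/\sqrt\mu$ of its expectation given $\theta$. For $\ell^{20}\le\mu\le n$, Lemma 4 shows that this fails with probability $e^{-\Omega(\ell^2)}$.

**Lemma 6.** *Let $b<1/\mu$, $1\le r<A\le\sqrt\mu/\ell^2$ and $u_A=(36\Gamma\mu)^2/A$. In a smooth generation, $U=U^{r,A}$ satisfies*
$$U'\le U+\sum_i(\mathrm E_\theta\tilde y_i^r-y_i^r)+\frac{2A\sigma\ell}{\sqrt\mu}+Abk'+nb^r+O(\mu)\mathbf 1\{U<u_A\}.\tag{5}$$
*For $r=1$ we have*
$$U'\le U-\tfrac\gamma2\sqrt V+Abk'+c+O(\mu)\mathbf 1\{U<u_A\}.\tag{6}$$

*Proof.* If $\sigma\ge36\Gamma\mu/A$, then Lemma 1(a) gives $\mathrm E_\theta\tilde y_i^A\ge y_i^A$. Otherwise $U<u_A$ by (4), and Jensen's inequality gives
$$\sum_i(y_i^A-\mathrm E_\theta\tilde y_i^A)\le A\sum_is_iv_i\le A\Gamma\sigma=O(\mu).$$
Capping adds at most $Ab$ for each position with $\tilde y_i=1$, and at most $b^r$ for each position with $\tilde y_i=0$. Together with smoothness, this proves (5).

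For $r=1$, the sum in (5) is at most $-\gamma V/\sigma$ and the next term is at most $2\sigma/\ell$. This gives (6) if $V\ge1$. If $V<1$, then $U<u_A$ and the last term absorbs the difference. ∎

We will repeatedly use the following observation. Suppose that $0\le U\le n$, that $U'\le U-\rho\sqrt U$ whenever $U\ge u$, and that $U'\le u^+$ whenever $U<u$, where $u^+\ge u$. In the first case $\sqrt U$ drops by at least $\rho/2$. Hence $U\le u^+$ holds permanently after $2\sqrt n/\rho+1$ steps.

*Proof of Theorem 2.* The assumptions give $N=O(n)$ and $N\ge8\mu\ell^5$. Multiplying the two upper bounds on $b$ also gives $N\ge\sqrt n\,\ell^3$. W.h.p. the first $7N$ generations are smooth, and the deterministic arguments below are made on this event. Every bound that we establish remains valid up to time $7N$.

**Phase 1: a weak bound on the variance.** Let $A=\lceil\ell^{2/5}\rceil$ and $U=U^{1,A}$. We have $Abk'+c\le2Ac=o(\mu/A)$.

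If $U\ge u_A$, then $\sqrt V\ge\sqrt{U/A}\ge36\Gamma\mu/A$, so (6) gives $U'\le U-\frac\gamma4\sqrt{U/A}$. Otherwise $U'\le U+O(\mu)\le2u_A$. Hence $V\le2u_A$ from time $N$ on. For a suitable $\alpha_1=\Theta(\ell^{1/5})$, this means
$$V=O(\mu^2/\alpha_1^2)\qquad\text{and}\qquad s_i\ge16\alpha_1/\mu\ \text{ for all }i.$$

**Phase 2: most frequencies leave the lower border.** Apply Lemma 5 with $\alpha=\alpha_1$ and $t_1=N$. On $[2N,7N]$, the process
$$\sum_i\hat F_{t,i}+3\alpha_1bnF^*(7N-t)$$
is a nonnegative supermartingale. By (3), its initial expectation is $O(\alpha_1nF^*)=O(\alpha_1ne^{-\alpha_1/4})$. Since $F(b)\ge1/2$, the maximal inequality shows that w.h.p. $k_t\le n/\ell^9$ on this whole interval.

**Phase 3: few frequencies are in transit at low values.** Now let $A=\lceil\ell^3\rceil$, $r=35$ and $U=U^{r,A}$. By Lemma 1(b) and (4), the sum in (5) is at most
$$-\frac{\alpha_1U}{2\mu A}+O\Bigl(\frac{V\alpha_1^{2-r}}\mu\Bigr)\le-\frac{2U}{\mu A}+O\Bigl(\frac\mu{\ell^7}\Bigr).$$
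The next three terms of (5) are $o(\mu/\ell^6)$. Here we use $\sigma=o(\mu)$, $\mu\ge\ell^{20}$, $k'\le n/\ell^9$ and $nb^r\le1$.

If $U\ge u_A$, then $U/(\mu A)=\Omega(\mu/\ell^6)$, and so $U'\le(1-1/(\mu A))U$. Otherwise $U'\le2u_A$. As $\mu A\ell+1\le N$, we have $U^{r,A}\le2u_A=O(\mu^2/\ell^3)$ from time $3N$ on.

**Phase 4: a strong bound on the variance.** Keep $A$ and $r$, and let $U=U^{1,A}$. Put $\alpha_2=16\ell/\eta$ and $S=\gamma\mu/(32\alpha_2)=\Theta(\mu/\ell)$.

If $U\ge S^2$, then $U\ge u_A$, and (4) together with Phase 3 gives $V\ge U/(2r)$. For sufficiently small $\delta$, it follows that
$$Abk'+c\le2c\le2\delta\mu/\ell\le\tfrac\gamma4\sqrt V.$$
Thus (6) yields $U'\le U-\Omega(\sqrt U)$. If $U<S^2$, then $U'\le2S^2$. Hence from time $4N$ on we have $V\le2S^2$, and therefore $s_i\ge16\alpha_2/\mu$ for all $i$.

**Phase 5: all frequencies become large.** Apply (3) with $\alpha=\alpha_2$ and $t_1=4N$. For $t\in[5N,7N]$, Markov's inequality gives
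$$\Pr\bigl(\hat F_{t,i}\ge F(1-\eta)\bigr)\le13e^{-\alpha_2\eta/4}=13n^{-4}.$$
A union bound over the $O(n^2)$ pairs $(t,i)$ proves the first claim. All estimates are uniform in the starting state, so repeating the argument bounds $\mathrm EL$. ∎

Once all frequencies are close to $1$, the balance described in the introduction sets in. This gives an upper bound that matches Theorem 1.

**Theorem 3.** *Assume (A) and $c=o(\mu/\ln n)$. For every constant $\varepsilon>0$,*
$$\mathrm ET=O\bigl(\lambda/b+\exp((1+\varepsilon)c^2/I^2)\bigr).$$

*Proof.* Choose $\eta$ small in terms of $\varepsilon$, and take $\varepsilon'$ and $V^*$ from Lemma 3(c) for accuracy $\eta$. By Theorem 2, w.h.p. all generations in $[5N,7N]$ are smooth and satisfy $V\ge(1-\eta)\phi$ and $|\psi-\tau|\le\varepsilon'$.

Let $M=\max\{(1+\varepsilon/2)c^2/I^2,\,2V^*\}$. If $\phi\ge M$, then
$$\phi'\le\phi-(I-2\eta)\sqrt{(1-\eta)\phi}+c\le\phi-\Omega(\sqrt\phi).$$
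Otherwise $\phi'\le M+O(\sqrt M)$. So $\phi\le M+O(\sqrt M)$ on $[6N,7N]$. There, each sample is optimal with probability
$$\prod_i(1-y_i)\ge e^{-(1+\eta)\phi}\ge\rho,\qquad\text{where }\rho=\Omega\bigl(e^{-(1+\varepsilon)c^2/I^2}\bigr).$$

Divide the run into blocks of $7N$ generations. Call a block good if every sample in its last $N$ generations has success probability at least $\rho$. Given the past, each block is good with probability at least $1/2$.

Let $J$ be the index of the block containing the first optimal sample. In expectation, at least $\mathrm EJ/2$ of the first $J$ blocks are good. On the other hand, the expected number of samples up to time $T$ that have success probability at least $\rho$ is at most $1/\rho$. Hence $\mathrm EJ/2\le1+1/(\rho\lambda N)$, and $\mathrm ET\le14\lambda N+14/\rho$. ∎

## 5 Lower Bounds for Arbitrary Margins

The coupon collector argument behind the bound $\Omega(n\log n)$ in [6] loses a factor $c$ when the margin is $c/n$. We show that this apparent gain is canceled. A lost bit is sampled $c$ times more often, but $\sigma=\Omega(c)$ makes selection weaker by the same factor. Part (c) is an analogue, with a smaller exponent, of the result in [8].

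**Theorem 4.** *Let $\mu\ge C\ln n$ for a sufficiently large constant $C$. Each of the following holds w.h.p.*

*(a) For every $b\in[0,1/2]$, we have $T=\Omega(n\log n)$.*

*(b) If $\mu\le\sqrt n/\ell^3$ and $b\le\mu/n$, then $L=\Omega(n\log n)$.*

*(c) If $\ell^{20}\le\mu\le\sqrt n/\ell^3$, then $T=\Omega(n\mu^{1/4}/\log n)$ for every $b$. The same bound holds for $L$ if $b\le\ell^2/n$.*

*Proof.* Define
$$w(p)=g(p)+g(1-p)-g(1)+2p(1-p),\qquad W=\sum_iw(p_i).$$
The first three terms form a convex function that vanishes at $0$ and $1$ and has slope in $[-1/2,1/2]$. Hence $p(1-p)\le w(p)\le2p(1-p)$, and $w$ is 3-Lipschitz.

By Lemma 4 and the choice of $C$, w.h.p. the first $n$ generations are regular, and in each of them $\phi'$, $V'$ and $W'$ are within $3\sigma$ of their expectations given $\theta$. On this event,
$$\phi'\ge\phi-O(\sigma)-c,\qquad -O(\sigma)\le V'-(1-1/\mu)V\le O(\sigma)+c.\tag{7}$$

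Two cases are immediate. If $c>3\ell$, each sample is optimal with probability at most $n^{-3}$, which settles the claims on $T$. If $c\le3\ell$ and $\mu>\varepsilon\sqrt n\,\ell$, for a small constant $\varepsilon$ chosen below, then (7) keeps $\phi\ge n/4$ for $\Omega(\sqrt n)$ generations, which gives (a). In all cases that remain,
$$\mu\le\varepsilon\sqrt n\,\ell,\qquad c\le\min\{\mu,\sqrt n\},\qquad \mu b\le\ell^{-2}.$$

**Step 1: lower bounds on the variance.** Let $t_0=\lfloor\delta_0\min\{\mu,\sqrt n\}\rfloor$ for a small constant $\delta_0$. By (7),
$$V_t\ge n/8\quad\text{and hence}\quad s_i\le1/(t_0+17)\qquad\text{for }t\le t_0.\tag{8}$$

Next we show $\sigma_t=\Omega(c)$ for $t\le n$. Consider a position $i$. If $\mu q_i(1-q_i)\ge1/4$, apply Lemma 2 to $X_i$ and to $\mu-X_i$. The convex part of $w$ then gains $\Omega(1/(\mu\ell))\ge b$ in expectation over its value at $q_i$. Otherwise $X_i\in\{0,\mu\}$ with probability at least $1/2$, and in that event capping gains $w(b)\ge b/2$.

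The concave part of $w$ loses $2q_i(1-q_i)/\mu$, and $\sum_i(q_i-p_i)\le\Gamma\sigma$. Therefore
$$W'\ge W+c/4-O(\sigma+\sigma^2/\mu).$$
Since $c\le\mu$, there is a constant $\delta_1>0$ such that $\sigma\le\delta_1c$ implies $W'\ge W$. If $\sigma>\delta_1c$ and $c$ exceeds a large constant, then $W'\ge V/2\ge\delta_1^2c^2/2$. As $W_0\ge c^2/4$, the claim follows for such $c$. For bounded $c$ it is trivial.

Thus there is a constant $C_0\ge2$ such that
$$c\,s_i\le C_0/36\qquad\text{in the first $n$ generations.}\tag{9}$$

**Step 2: a submartingale for each position.** We construct nonincreasing functions $h_t:[0,1]\to[0,1]$ and numbers $\rho_t\in(0,1]$ such that
$$\mathrm E_\theta h_{t+1}(p_{t+1,i})\ge\rho_th_t(p_{t,i})$$
in every regular generation satisfying (8) and (9).

For $t<t_0$, let $a_t=36\mu/(t_0+17-t)\in[2,2\mu]$ and $h_t(p)=(1-p)^{a_t}$. We have $a_t\ge a_{t+1}(1-a_{t+1}/(36\mu))$ and $y_i'\ge(1-b)\tilde y_i$. So for $t\le t_0-2$, Lemma 1(a) allows $\rho_t=(1-b)^{a_{t+1}}$. The product of these factors is $e^{-O(b\mu\ell)}=1-o(1)$.

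For $t\ge t_0$, we use one function $h_t=h$, chosen as follows.

- If $c<C_0$, let $h(p)=\mathbf 1\{p\le b\}$. A frequency at $b$ stays there with probability at least $1-\mu q_i=1-O(\mu/n)$.
- If $c\ge C_0$, let $a=C_0\mu/c\in[2,\mu]$ and $h(p)=\max\{0,(1-p)^a-2^{-a}\}$. By (9), Lemma 1(a) and Jensen's inequality, $h$ does not decrease in expectation before capping. Capping multiplies it by at least $1-2ab=1-O(\mu/n)$.

In both cases $\rho_t=1-O(\mu/n)$ works for $t\ge t_0$. Also, $h$ vanishes on $[1/2,1]$ and $h(b)\ge1/2$. In generation $t_0-1$ we have $\Pr_\theta(X_i=0)=(1-q_i)^\mu\ge y_i^{2\mu}=h_{t_0-1}(p_i)$, so $\rho_{t_0-1}=1/2$ works.

**Step 3: concentration.** Let $R_t=\prod_{u<t}\rho_u$ and $M_{t,i}=h_t(p_{t,i})/R_t$. Freeze these variables at the first generation that is irregular or violates (8) or (9). This is decided by $\theta$ and the past, so each $M_{t,i}$ is a nonnegative submartingale. W.h.p. no freezing occurs in the first $n$ generations.

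Since $a_0=O(1+\mu/\sqrt n)$, we can choose $\varepsilon$ such that $2^{-a_0}\ge n^{-0.1}$. Let $H=\lceil\delta_2n\ell/\lambda\rceil<n$, with the constant $\delta_2$ so small that $R_H\ge n^{-0.1}$. By Lemma 4(b), the martingale part of $\sum_iM_{t,i}$ at time $H$ has variance at most
$$\sum_i\sum_{t<H}\mathrm E\,\mathrm{Var}_\theta M_{t+1,i}\le\sum_i\sum_{t<H}\bigl(\mathrm EM_{t+1,i}^2-\mathrm EM_{t,i}^2\bigr)\le n^{1.2}.$$
The sum starts at $n2^{-a_0}\ge n^{0.9}$. Kolmogorov's inequality shows that w.h.p.
$$\sum_ih_t(p_{t,i})\ge\tfrac12R_tn2^{-a_0}\ge\tfrac12n^{0.8}\qquad\text{for all }t\le H.\tag{10}$$
As $h_t(p)\le2(1-p)$, we get $\phi_t\ge n^{0.8}/4$ for $t\le H$. This proves (a).

For (b), inequality (10) provides a frequency below $1/2$ at all times in $[t_0,H]$. For $1\le t<t_0$, (7) and (8) give
$$V_t\le\frac n4-\frac{tn}{8\mu}+O(t\sqrt n)\qquad\text{and}\qquad\frac{\phi_t}2\ge\frac n4-O(t\sqrt n).$$
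Since $\mu=o(\sqrt n)$, we have $V_t<\phi_t/2$. So some frequency is below $1/2$ at these times as well.

**Step 4: medium population sizes.** For (c), we may assume that $c\le\ell^2$ and that the first $n$ generations are smooth. Times before $t_0$ are covered above. Let $A=\lfloor\sqrt\mu/\ell^2\rfloor$, $U=U^{1,A}$ and $Y=\sum_iy_i^A=\phi-U$. Note that $Ac=o(\mu/A)$ and $u_A=o(n)$.

Here $a_0=O(1)$, $R_{t_0}\ge1/3$ and $h(p)\le2(1-p)^A$. So (10) gives $Y=\Omega(n)$ at time $t_0$.

As long as $U\ge u_A$, we have $\sigma\ge36\Gamma\mu/A$, and (6) shows that $U$ drops by at least $\gamma\sigma/4$ per generation. By Lemma 1(a), $Y$ drops by at most $\sigma/\ell+Ac=o(\sigma)$. Since $U\le n$, the value of $Y$ drops by only $o(n)$ before $U$ first falls below $u_A$.

From then on, (6) keeps $V\le U\le2u_A$. By (7), $\phi$ then drops by $O(\mu/\sqrt A)$ per generation. Hence $Y=\phi-U$ remains $\Omega(n)$ for $\Omega(n\sqrt A/\mu)$ generations. During this time $\phi=\Omega(n)$, and $Y>n2^{-A}$ forces some frequency to be below $1/2$. This proves (c). ∎

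We collect the consequences of the four theorems.

**Corollary 5.** *Let $\ell^{20}\le\mu\le n/\ell^6$ and $b\ge1/n$.*

*(a) The expected optimization time is polynomial if and only if $b=O(\sqrt{\log n}/n)$.*

*(b) If $c=\omega(\sqrt{\log n})$ and $c\le\ln n$, then $\ln T=(1+o(1))c^2/I^2$ w.h.p.*

*(c) If $\mu=n^{o(1)}$ and $b=\zeta\sqrt{\ln n}/n$ for a constant $\zeta>0$, then $T=n^{\max\{1,\zeta^2/I^2\}+o(1)}$ w.h.p.*

*(d) If $\mu\le\sqrt n/\ell^3$ and $b=\delta\mu/(n\ln n)$ for a sufficiently small constant $\delta>0$, then w.h.p. $L=\Theta(n\log n)$, although $T=e^{\Omega(\mu)}$.*

*Proof.* Parts (a) to (c) follow from Theorems 1, 3 and 4(a) and Markov's inequality. Part (d) follows from Theorems 2 and 4(b), and from Theorem 1 with $d=\sqrt\mu$. ∎

## Conclusions

The margin affects sampling the optimum and learning it in very different ways. Over a wide range of population sizes, sampling becomes inefficient beyond $b=\Theta(\sqrt{\log n}/n)$, with the exponent $(nb/I)^2$. Learning tolerates margins of order $\mu/(n\log n)$, and these margins remove the slowdown at medium population sizes.

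Our upper bounds require $\mu\ge\ln^{20}n$, so they do not cover $\mu=\Theta(\log n)$ and are purely asymptotic. We have not shown that margins wider than $\Theta(\mu/(n\log n))$ prevent learning. It also remains open where between $\mu=n/\log n$ and $\mu=n^4$ the threshold moves to $(\log n)/n$, and what happens for $\lambda=\omega(\mu)$.
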